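# Sharp bounds for linear radial basis function interpolation and the target values of Gutmann's method

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Gutmann's global optimization method with the linear radial basis function converges if, infinitely often, the target value lies below the minimum of the interpolant by more than a fixed positive multiple of the interpolant's maximum norm. In one dimension this norm can be omitted. We determine what can replace it in dimension $d\ge2$, when the polynomial part of the interpolant is a constant. First we prove that, for any $n\ge2$ points in any dimension, all cardinal functions take their values in $[-1+2/n,\,1]$. This interval is optimal for every $n\ge 2$ and $d\ge2$. For $d\ge2$, the worst-case Lebesgue constant lies between $n/\sqrt2-O(\sqrt n)$ and $n-1$. Then we consider targets that lie at least $a_n$ below the minimum of the interpolant for infinitely many $n$, where $(a_n)$ is positive and nondecreasing. For $d\ge2$, this condition guarantees convergence for all continuous functions on all compact sets if and only if $\liminf a_n/n>0$. The example that proves necessity has a countable feasible set.

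## 1 Introduction

Let $f$ be a continuous function on a compact set $\mathcal D\subset\mathbb R^d$, and suppose that its values are costly to obtain. The method of Gutmann [3] seeks the least value of $f$ with the help of a radial basis function $s_n$ that interpolates the first $n$ values. The user supplies a target value $f_n^*$, and the next point is placed where an interpolant can reach the target with the smallest increase in semi-norm. The margin

$$\varepsilon_n:=\min_{y\in\mathcal D}s_n(y)-f_n^*$$

controls the balance between local and global search.

The convergence theorem of [3] compares $\varepsilon_n$ with the maximum norm $\|s_n\|_\infty$ on $\mathcal D$. For $\phi(r)=r$ in one dimension, with a constant polynomial part, the interpolant is piecewise linear and $\|s_n\|_\infty\le\|f\|_\infty$. Hence a constant margin is enough. In this case the method is that of Kushner [6]. Gutmann points out that the simplification may be lost in other dimensions, and he recovers it for sufficiently smooth $f$. We ask how much of it remains for $\phi(r)=r$ when $d\ge2$ and $f$ is only continuous.

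The difficulty is that an optimization method produces points that cluster on many scales, whereas the usual stability estimates depend on the spacing of the points. Ball [1] bounds the inverse of a distance matrix in terms of the separation and the dimension. For kernels of finite smoothness and quasi-uniform points, De Marchi and Schaback [2] show that the cardinal functions are bounded and that the Lebesgue constants are $O(\sqrt n)$. Hangelbroek, Narcowich and Ward [5] bound the Lebesgue constant in terms of the mesh ratio for certain kernels on compact manifolds. Hangelbroek [4] admits a varying density of points by using a penalized norm.

The closest result that we know without geometric assumptions is due to Mayboroda and Maz'ya [7]. For odd $d\ge3$, the Euclidean norm is a multiple of the fundamental solution of $\Delta^{(d+1)/2}$. Their estimates show that the Green function of this operator has a bounded gradient on every bounded domain, with a constant that may depend on $d$. Their use of weighted positivity suggested our approach. Our argument is algebraic, however. It covers all dimensions and gives exact constants for the cardinal functions.

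We show that the cardinal functions of $n\ge2$ arbitrary points lie between $-1+2/n$ and $1$. Examples in the plane show that neither bound can be improved, and that the Lebesgue constant can be of order $n$. Further, the optimization method itself can generate unfavourable points. Thus, on general compact sets in dimension $d\ge2$, the norm $\|s_n\|_\infty$ in the convergence condition can be replaced by $n$, but by no nondecreasing sequence of smaller order. Failures of a related method were found by Yarotsky [9]. They are caused by the analyticity of the kernel, while ours is caused by the growth of the interpolants.

Section 2 describes the interpolants and the method. The bounds on cardinal functions and Lebesgue constants are stated and proved in Section 3, and Section 4 treats convergence. Other basis functions are considered briefly in Section 5.

## 2 Linear radial basis functions and the optimization method

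We write $|x|$ for the Euclidean norm. For a finite nonempty set $X\subset\mathbb R^d$, let $\mathcal S_X$ be the space of functions

$$s(x)=\sum_{z\in X}\lambda_z|x-z|+c,\qquad \sum_{z\in X}\lambda_z=0. \tag{2.1}$$

This is the case $\phi(r)=r$, $m=0$ of [3].

All measures in this paper are real and finitely supported, and $[x]$ is the unit mass at $x$. For a symmetric kernel $K$ we put $K(\alpha,\beta):=\iint K(x,y)\,d\alpha(x)\,d\beta(y)$. The kernel $E(x,y):=-\frac12|x-y|$ satisfies $E(\beta,\beta)>0$ for every nonzero $\beta$ of total mass zero (Schoenberg [8]; see also [3, (2.6)]). Therefore arbitrary data on $X$ have a unique interpolant in $\mathcal S_X$. Its coefficients depend continuously on the points, as long as these remain distinct.

The cardinal function $\ell_z^X\in\mathcal S_X$ takes the value $1$ at $z$ and vanishes on $X\setminus\{z\}$. The cardinal functions sum to one. We define

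$$R_x:=[x]-\sum_{z\in X}\ell^X_z(x)[z],\qquad G_X(x,y):=E(R_x,R_y),\qquad v_X(x):=G_X(x,x).$$

The measure $R_x$ annihilates $\mathcal S_X$. The function $v_X$ is continuous, zero on $X$ and positive elsewhere. For a single point we find

$$G_{\{0\}}(x,y)=\tfrac12\big(|x|+|y|-|x-y|\big). \tag{2.2}$$

For $z,z'\in X$, the measure $R_y$ annihilates $|\cdot-z|-|\cdot-z'|$, so $E([z],R_y)$ is the same for all $z\in X$. Hence

$$G_X(x,y)=\tfrac12\Big(\sum_{z\in X}\ell_z^X(y)\,|x-z|-|x-y|\Big)+c(y), \tag{2.3}$$

where $c(y)$ does not depend on $x$.

Now let $X'=X\cup\{z\}$ with $z\notin X$. By (2.3), $G_X(\cdot,z)$ belongs to $\mathcal S_{X'}$, and it vanishes on $X$. Uniqueness of interpolation gives

$$\ell_z^{X'}=\frac{G_X(\cdot,z)}{v_X(z)},\qquad \ell_w^{X'}=\ell_w^X-\ell_w^X(z)\,\ell_z^{X'},\quad w\in X. \tag{2.4}$$

Thus adding $z$ changes $R_x$ to $R_x-\ell_z^{X'}(x)R_z$, which implies

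$$G_{X'}(x,y)=G_X(x,y)-\frac{G_X(x,z)\,G_X(y,z)}{v_X(z)}. \tag{2.5}$$

We also need the behaviour of $v_X$ near a point $z\in X$. We have $R_x=[x]-[z]+\beta$, where $\beta$ is supported on $X$ and has coefficients of size $O(|x-z|)$. Both $E([x]-[z],\beta)$ and $E(\beta,\beta)$ are $O(|x-z|^2)$, so

$$v_X(x)=|x-z|+O(|x-z|^2),\qquad x\to z. \tag{2.6}$$

This estimate is uniform under small perturbations of $X$.

Throughout, $\mathcal D$ is an infinite compact set. Given $x_1,\dots,x_n\in\mathcal D$, we write $s_n$ for the interpolant to $f$ at these points, and $v_n$ for $v_{\{x_1,\dots,x_n\}}$. Equations (2.3) and (2.4) show that the coefficient $\mu_n(y)$ of [3] equals $-1/(2v_n(y))$. The method therefore takes the following form.

**Algorithm 1 (Gutmann [3])**

**Initial step:** *Evaluate $f$ at distinct points $x_1,\dots,x_{n_0}\in\mathcal D$.*

**Iteration step:** *Select a target $f_n^*$ with margin $\varepsilon_n\in[0,\infty]$. If $0<\varepsilon_n<\infty$, let $x_{n+1}$ maximize*

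$$h_n(y):=\frac{v_n(y)}{[s_n(y)-f_n^*]^2},\qquad y\in\mathcal D. \tag{2.7}$$

*If $\varepsilon_n=\infty$, let $x_{n+1}$ maximize $v_n$. If $\varepsilon_n=0$, which is allowed only when no previous point minimizes $s_n$, let $x_{n+1}$ minimize $s_n$. Evaluate $f(x_{n+1})$.*

We say that a run converges if $\inf_n f(x_n)=\min_{\mathcal D}f$. The next result is the linear case of [3, Theorem 7], with the exponent $\rho$ of that theorem set to zero.

**Theorem 2 (Gutmann [3])** *Let $\tau>0$. If $\varepsilon_n>\tau\|s_n\|_\infty$ for infinitely many $n$, then $(x_n)$ is dense in $\mathcal D$, so the run converges.*

## 3 The size of the interpolants

We state the results first. The inequalities that hold for all point sets are proved in Subsection 3.2, and the examples are constructed in Subsection 3.3.

### 3.1 Results

**Theorem 3** *Let $X$ consist of $n\ge2$ points of $\mathbb R^d$. Then*

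$$-1+\frac2n\;\le\;\ell_z^X(x)\;\le\;1,\qquad z\in X,\quad x\in\mathbb R^d. \tag{3.1}$$

*For every $n\ge2$ and every $d\ge2$, both bounds are best possible.*

The worst-case Lebesgue constant is

$$\Lambda_{n,d}:=\sup\Big\{\sum_{z\in X}|\ell_z^X(x)|:\ X\subset\mathbb R^d,\ \#X=n,\ x\in\mathbb R^d\Big\}.$$

Interpolation from (2.1) commutes with translations and dilations, so the supremum is unchanged if $X$ and $x$ are confined to a ball. Piecewise linear interpolation gives $\Lambda_{n,1}=1$.

**Theorem 4** *For $n\ge2$ and $d\ge2$,*

$$\frac{n-2\sqrt n-2}{\sqrt2}\;\le\;\Lambda_{n,d}\;\le\;n-1. \tag{3.2}$$

The following consequences will be used in Section 4. The second one also shows that the auxiliary problem of a purely global step has Lipschitz constant one, whatever the points and the dimension.

**Corollary 5** *Let $X\subset X'\subset\mathbb R^d$ be finite and nonempty.*

*(i) If $s\in\mathcal S_X$ and $s'\in\mathcal S_{X'}$ agree on $X$, then $\sup_{\mathbb R^d}|s'-s|\le\sum_{z\in X'\setminus X}|s'(z)-s(z)|$.*

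*(ii) $|v_X(x)-v_X(y)|\le|x-y|$ for all $x,y$. In particular, $v_X(x)\le\operatorname{dist}(x,X)$.*

*(iii) $v_{X\cup\{z\}}(x)\ge v_X(x)-v_X(z)$ for all $x,z$.*

### 3.2 Proof of the bounds for arbitrary points

The proof rests on two properties that survive the addition of an interpolation point. Define

$$H_X(x,y):=2G_X(x,y)+|x-y|,\qquad N_X(x,y):=H_X(x,y)^2-|x-y|^2,$$

and let $W_X(\beta):=\int H_X(x,x)\,d\beta(x)$.

**Lemma 6** *Let $X$ have $n-1$ points, where $n\ge2$. Then*

*(a) $H_X(\beta,\beta)\le0$ for every measure $\beta$ of total mass zero;*

*(b) $N_X(\beta,\beta)\ge W_X(\beta)^2/n$ for every measure $\beta$.*

**Proof:**
We use induction on $n$. For $n=2$ we may assume $X=\{0\}$. Then (2.2) gives $H_X(x,y)=|x|+|y|$, so (a) holds with equality. Further, $N_X(x,y)=2|x||y|+2\,x\cdot y$, and thus

$$N_X(\beta,\beta)=\tfrac12W_X(\beta)^2+2\Big|\int x\,d\beta(x)\Big|^2 .$$

This proves (b) for $n=2$.

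Assume both statements for $X$, and let $z\notin X$. We drop the subscript $X$, and use primes for $X\cup\{z\}$. Put

$$\gamma:=H(z,z)=2v(z)>0,\qquad p(x):=H(x,z)-|x-z|=2G(x,z).$$

Equation (2.5) becomes

$$H'(x,y)=H(x,y)-p(x)p(y)/\gamma, \tag{3.3}$$

so (a) is inherited by $H'$.

Given any measure $\beta$, define

$$d\alpha:=\frac p\gamma\,d\beta,\qquad A:=\int|x-z|\,d\alpha(x),\qquad B:=H(\alpha,[z]),\qquad \hat\beta:=\beta-\frac B\gamma[z].$$

Then $\int p\,d\alpha=B-A$. Squaring (3.3) and integrating yields

$$N'(\beta,\beta)=N(\beta,\beta)-2\gamma H(\alpha,\alpha)+(B-A)^2.$$

On the other hand, $N(x,z)=p(x)\,(H(x,z)+|x-z|)$ and $N(z,z)=\gamma^2$. Hence $N(\beta,[z])=\gamma(A+B)$, and

$$N(\hat\beta,\hat\beta)=N(\beta,\beta)-2B(A+B)+B^2.$$

By subtraction we obtain the identity

$$N'(\beta,\beta)=N(\hat\beta,\hat\beta)+A^2+2\big(B^2-\gamma H(\alpha,\alpha)\big). \tag{3.4}$$

Consider the quadratic polynomial

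$$t\mapsto H(\alpha-t[z],\alpha-t[z])=\gamma t^2-2Bt+H(\alpha,\alpha).$$

Its leading coefficient is positive, and by (a) it is nonpositive when $t$ is the total mass of $\alpha$. So it has a real zero, which means that the last term of (3.4) is nonnegative.

Finally, (3.3) gives $W'(\beta)=W(\beta)-(B-A)=W(\hat\beta)+A$. The induction hypothesis and the Cauchy–Schwarz inequality now imply

$$N'(\beta,\beta)\ge\frac{W(\hat\beta)^2}{n}+A^2\ge\frac{(W(\hat\beta)+A)^2}{n+1}=\frac{W'(\beta)^2}{n+1}. \qquad\square$$

**Proof of (3.1):**
Let $Y=X\setminus\{z\}$, and put

$$a:=v_Y(x),\qquad b:=v_Y(z)>0,\qquad g:=G_Y(x,z),\qquad r:=|x-z|.$$

By (2.4), $\ell_z^X(x)=g/b$. Lemma 6(a), applied to $Y$ and $\beta=[x]-[z]$, gives

$$a+b\le2g+r. \tag{3.5}$$

Since $N_Y(x,z)=4g(g+r)$, Lemma 6(b) shows that the matrix

$$\begin{pmatrix}(1-\frac1n)a^2& g(g+r)-\frac1n ab\\[2pt] g(g+r)-\frac1n ab&(1-\frac1n)b^2\end{pmatrix}$$

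is positive semidefinite. Therefore

$$-\Big(1-\frac2n\Big)ab\;\le\; g(g+r)\;\le\; ab. \tag{3.6}$$

Suppose $g>b$. Multiplying (3.5) by $b$, we find

$$ab\le br+g^2-(g-b)^2<gr+g^2,$$

which contradicts (3.6). Hence $g\le b$.

The lower bound needs a proof only when $g<0$. In that case (3.5) gives $g+r\ge a+b-g>a\ge0$. Thus (3.6) implies

$$|g|\le\Big(1-\frac2n\Big)\frac{ab}{g+r}\le\Big(1-\frac2n\Big)b. \qquad\square$$

**Proof of the upper bound in (3.2):**
On the interval $[-1+2/n,1]$ we have $|u|\le(n-2+u)/(n-1)$, because $|u|$ is convex and equality holds at both ends. We add these inequalities for the $n$ numbers $u=\ell_z^X(x)$, whose sum is one. The result is

$$\sum_{z\in X}|\ell_z^X(x)|\le\frac{n(n-2)+1}{n-1}=n-1. \qquad\square$$

**Proof of Corollary 5:**
For (i), expand $s'-s$ in the cardinal functions of $X'$ and use (3.1). Next, (2.4) and (3.1) give $|G_X(x,y)|\le v_X(y)$ for $y\notin X$, and both sides vanish for $y\in X$. Together with (2.5), this proves (iii). Lemma 6(a) then yields

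$$v_X(x)+v_X(y)\le2G_X(x,y)+|x-y|\le2v_X(y)+|x-y|,$$

and (ii) follows by symmetry. $\square$

### 3.3 Construction of the extremal examples

It suffices to work in the plane. We fix a unit vector $y$, at which the cardinal functions will be evaluated. For $X\subset\mathbb R^2\setminus\{y\}$ and $z\in X$, we define the *state* of $z$ to be the pair $(u_z,F_z)\in\mathbb R\times\mathbb R^2$, where

$$u_z:=\ell_z^X(y),\qquad F_z:=\sum_{w\in X\setminus\{z\}}u_w\frac{z-w}{|z-w|}-\frac{z-y}{|z-y|}. \tag{3.7}$$

The examples are obtained by repeatedly splitting one point into two.

**Lemma 7** *Let $z\in X$ have the state $(u,F)$, let $\omega$ be a unit vector, and put $\theta:=\frac12(u+F\cdot\omega)$. Add the point $z'=z+\delta\omega$ to $X$. As $\delta\downarrow0$, the new states of $z$ and $z'$ tend to*

$$(u-\theta,\;F-\theta\omega)\qquad\text{and}\qquad(\theta,\;F+(u-\theta)\omega), \tag{3.8}$$

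*respectively. The states of all other points tend to their previous values.*

**Proof:**
By (2.3) and $G_X(z,y)=0$, we have $G_X(z',y)=\theta\delta+O(\delta^2)$. By (2.6), $v_X(z')=\delta+O(\delta^2)$. Hence (2.4) shows that $u_{z'}\to\theta$, that the new $u_z$ tends to $u-\theta$, and that the other numbers $u_w$ tend to their old values. Substitution in (3.7) gives the second components. $\square$

We call a list of $n$ states *attainable* if it is a limit of the lists of states of $n$-point sets. For fixed $\omega$, the expressions (3.8) are continuous in $(u,F)$. So an attainable list remains attainable when one entry is replaced by the two entries (3.8).

**Proof of the sharpness of (3.1):**
The upper bound is attained at $x=z$. For the lower bound, put $\theta=2/n$ and $u_j=1-j\theta$. We claim that, for $j=0,\dots,n-1$, some attainable list of length $j+1$ contains a state $(u_j,F_j)$ with

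$$u_j^2+|F_j|^2=2-2j\theta^2. \tag{3.9}$$

For $j=0$ we take $X=\{0\}$, whose state is $(1,y)$.

Suppose that the claim holds for some $j\le n-2$. In the plane, a unit vector $\omega$ with $u_j+F_j\cdot\omega=2\theta$ exists if $|u_j-2\theta|\le|F_j|$. By (3.9), this condition is

$$u_j^2+(u_j-2\theta)^2\le2-2j\theta^2. \tag{3.10}$$

It holds for $j=0$, because $0<\theta\le1$. For $j=n-2$, both sides equal $2-4\theta+4\theta^2$. The left side is convex in $j$ and the right side is affine, so (3.10) holds in between.

Splitting in the direction $\omega$ produces the state $(u_j-\theta,F_j-\theta\omega)$. Its squared length is $u_j^2+|F_j|^2-2\theta^2$, which proves the claim for $j+1$. Finally, $u_{n-1}=-1+2/n$. $\square$

The first state in (3.8) is an orthogonal projection of $(u,F)$. Thus the proof uses the principle, familiar from the quantum Zeno effect, that many small projections can turn a vector with little loss of length.

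**Proof of the lower bound in (3.2):**
We may assume that the bound is positive. Choose an integer $k$ with $\sqrt n\le k<\sqrt n+2$ such that $n-k=2q$ is even. Then $q\ge1$.

We perform the previous construction with $\theta=1/k$ and stop at $j=k$. This gives an attainable list of length $k+1$ that contains a state $(0,F)$ with $|F|^2=2-2/k$.

By (3.8), splitting this state in a direction orthogonal to $F$ produces two copies of it. After $q-1$ such splittings there are $q$ copies. Now we split each copy in the direction of $F$, which gives two states with first components $\pm|F|/2$. The final list has length $k+2q=n$. Therefore

$$\Lambda_{n,d}\ge q|F|\ge\frac{(n-k)(1-1/k)}{\sqrt2}\ge\frac{n-k-n/k}{\sqrt2}\ge\frac{n-2\sqrt n-2}{\sqrt2}. \qquad\square$$

## 4 Convergence of the method

A large Lebesgue constant does not by itself prevent convergence. For a counterexample, the points must be chosen by Algorithm 1, and the data must come from one continuous function.

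### 4.1 Convergence results

**Theorem 8** *Let $d\ge2$, and let $(a_n)$ be a nondecreasing sequence of positive numbers with $\liminf a_n/n=0$. There exist a countable compact set $\mathcal D\subset\mathbb R^d$, a continuous function $f$ on $\mathcal D$, and a run of Algorithm 1 with the following properties.*

*(i) On every iteration, $0<\varepsilon_n<\infty$ and the maximizer of $h_n$ is unique.*

*(ii) For infinitely many $n$, both $\varepsilon_n\ge a_n$ and $\|s_n\|_\infty\ge a_n$.*

*(iii) $f(x_n)\ge0$ for all $n$, but $\min_{\mathcal D}f=-1$.*

In combination with Theorem 4, this gives an exact criterion.

**Corollary 9** *Let $d\ge2$, and let $(a_n)$ be positive and nondecreasing. The following statements are equivalent.*

*(a) For every infinite compact $\mathcal D\subset\mathbb R^d$ and every continuous $f$, each run of Algorithm 1 that satisfies $\varepsilon_n\ge a_n$ for infinitely many $n$ converges.*

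*(b) $\liminf_{n\to\infty}a_n/n>0$.*

**Proof:**
Theorem 8 shows that (a) implies (b). Conversely, (b) gives $a_n\ge cn$ for some $c>0$ and all $n$. Since $\|s_n\|_\infty\le n\|f\|_\infty$, Theorem 2 applies with $\tau=c/(1+\|f\|_\infty)$. $\square$

We also obtain the possible growth of the interpolants to a fixed function.

**Corollary 10** *For every continuous $f$ and every sequence of distinct points in $\mathcal D$, we have $\|s_n\|_\infty=o(n)$. If $d\ge2$, if $\mathcal D$ has an interior point, and if $(a_n)$ is as in Theorem 8, then some continuous $f$ and some sequence of points give $\|s_n\|_\infty\ge a_n$ infinitely often.*

**Proof:**
The interpolants to any polynomial $P$ are uniformly bounded on $\mathcal D$, by [3, Lemma 9 and Proposition 10]. Hence (3.1) implies $\limsup\|s_n\|_\infty/n\le\|f-P\|_\infty$, and the right side can be made arbitrarily small.

For the second assertion, we place a scaled copy of the example of Theorem 8 inside $\mathcal D$, keep its sequence of points, and extend $f$ continuously. $\square$

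### 4.2 Proof of Theorem 8

Only distances enter Algorithm 1, so we may take $d=2$. Let

$$b:=(-1,0),\qquad y^*:=(0,1),\qquad \Gamma:=[-2,-1]\times\{0\}.$$

The feasible set will consist of $0$, $b$ and $y^*$, of points $w_k\in\Gamma$ that tend to $b$, and of pairs $z_j^\pm=(t_j,\pm\delta_j)$ that tend to $0$. We prescribe

$$f(0)=0,\qquad f(b)=1,\qquad f(y^*)=-1,\qquad f(z_j^-)=0,\qquad f(z_j^+)=\eta_j>0.$$

The pairs are found by steps with small margins, and they raise the interpolant at $y^*$. Each step with a large margin then prefers one of the points $w_k$ to $y^*$.

With $t_0:=1$ and $S_j:=\eta_1+\dots+\eta_j$, we always require

$$0<t_j\le\frac{\eta_j}{16S_j}\,t_{j-1},\qquad 0<\delta_j\le2^{-j-4}\,\frac{\eta_j}{S_j}\,t_j. \tag{4.1}$$

We call $X$ *symmetric* if it consists of $0$, $b$, finitely many other points of $\Gamma$, and the first $q$ pairs for some $q\ge0$. The interpolant $s$ on such a set is a sum $\bar s+\tilde s$, where $\bar s$ is even and $\tilde s$ is odd in the second coordinate. Both parts belong to $\mathcal S_X$.

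**Lemma 11** *Let $X$ be symmetric with $q\ge1$ pairs, and let (4.1) hold. Then $\tilde s(y^*)\ge S_q/8$. Further, $\tilde s(t,\delta)>0$ whenever $\delta>0$ and $(t,\delta)$ is sufficiently close to $0$.*

**Proof:**
The points on the horizontal axis do not contribute terms to the odd part of (2.1). Thus $\tilde s=\sum_{j=1}^q c_jD_j$, where, for $x=(\xi_1,\xi_2)$,

$$D_j(x):=\frac{|x-z_j^-|-|x-z_j^+|}{2\delta_j}=\frac{2\xi_2}{|x-z_j^-|+|x-z_j^+|}.$$

We have $D_i(z_i^+)=1$. For $j\ne i$, the inequality $|t_i-t_j|\ge t_i/2$ gives

$$0\le D_j(z_i^+)\le\kappa_i:=2\delta_i/t_i.$$

By (4.1), $\sum_i\kappa_i\le1/8$.

Put $C:=\sum_j|c_j|$. The conditions $\tilde s(z_i^+)=\eta_i/2$ imply $|c_i-\eta_i/2|\le\kappa_iC$. Summation gives $C\le S_q/2+C/8$. Hence

$$C\le S_q,\qquad |c_i-\eta_i/2|\le\kappa_iS_q. \tag{4.2}$$

Since $\frac12\le D_j(y^*)\le1$, we deduce $\tilde s(y^*)\ge S_q/4-S_q/8=S_q/8$.

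Further, (4.1) and (4.2) yield $c_q\ge\eta_q/4$. Using $t_j\le|z_j^+|\le2t_j$, we find

$$\frac{\partial\tilde s}{\partial\xi_2}(0)=\sum_{j=1}^q\frac{c_j}{|z_j^+|}\ge\frac{\eta_q}{8t_q}-\frac{S_q}{t_{q-1}}>0.$$

The function $\tilde s$ is smooth near $0$ and vanishes on the horizontal axis, so the second assertion follows. $\square$

**Proof of Theorem 8:**
We construct points, function values and targets inductively. All targets will be negative, and all function values at the iterates will be nonnegative. We start from the set $\{0,b\}$, whose interpolant is

$$s_2(x)=\tfrac12\big(|x|-|x-b|+1\big).$$

It equals $1$ on $\Gamma$, and $s_2(y^*)=1-1/\sqrt2>1/4$.

*The phases.* Phase $k=1,2,\dots$ adds several pairs, all with $\eta_j=\eta:=2^{-k-4}$, and then the point $w_k$. Suppose that the phase starts with $n'$ points. We first choose a new point $w_k\in\Gamma$ with $|w_k-b|\le1/k$, inside any neighbourhoods of $b$ that were prescribed in earlier phases. Put $\nu:=v_{n'}(w_k)\in(0,1]$.

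Since $(a_n)$ is nondecreasing, $\liminf a_n/n=0$ holds along both the even and the odd integers. Hence there is an $M\ge1$ such that

$$\frac{M\eta}{8}>\sqrt{\frac2\nu}\,\big(2+2a_{n'+2M}\big). \tag{4.3}$$

The phase will contain $M$ pairs, each with $t_j\le\nu/16$. By (4.1), the distances of these $2M$ points from $0$ have a sum of at most $\nu/2$. Thus Corollary 5(ii) and (iii) ensure

$$v_{n'+2M}(w_k)\ge\nu/2. \tag{4.4}$$

When $w_k$ is added, we define $f(w_k)$ to be the value of the current interpolant there. So that step does not change the interpolant.

*Control of the even part.* Let $X$ be the symmetric set to which pair $j$ is about to be added. Put $\psi:=\bar s+\frac\eta2\ell_0^X$, so that $\psi(0)=\eta/2$. We take the pair so close to $0$ that

$$|\psi(z_j^+)-\eta/2|+|\psi(z_j^-)-\eta/2|\le2^{-j}\eta. \tag{4.5}$$

The corresponding function for the enlarged set agrees with $\psi$ on $X$ and equals $\eta/2$ at $z_j^\pm$. By Corollary 5(i), it differs from $\psi$ by at most $2^{-j}\eta$ everywhere.

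All cardinal functions are bounded by one in modulus. Consequently, at every symmetric stage of phase $k$, the even part $\bar s$ differs from its value at the start of the phase by at most $2\eta=2^{-k-3}$, uniformly on $\mathbb R^2$. So the even parts converge uniformly, and $|\bar s-s_2|\le1/8$ always holds.

The odd part vanishes on $\Gamma$. Using Lemma 11, and setting $S_0:=0$, we obtain at every symmetric stage

$$\tfrac78\le s\le\tfrac98\ \text{ on }\Gamma,\qquad s(y^*)\ge\tfrac18+\tfrac18S_q. \tag{4.6}$$

We also require that the interpolant preceding pair $j$ satisfies $|s(z_j^-)|\le1/16$. Then Corollary 5(i) shows that the interpolant remains at least $1/16$ on $\Gamma\cup\{y^*\}$ when only $z_j^-$ has been added. Moreover, $v_n\le1$ on this set, by Corollary 5(ii). Thus, at every stage and for every negative target,

$$h_n\le256\quad\text{on }\Gamma\cup\{y^*\}. \tag{4.7}$$

*Adding a pair.* Besides the requirements above, each pair has to lie in finitely many discs about $0$ that were prescribed by earlier steps. All these conditions hold if first $t_j$ and then $\delta_j$ is small enough. We choose the first pair in this way, and take $0,b,z_1^-,z_1^+$ as the initial points of the algorithm.

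Now let $j\ge2$, and let the current symmetric set have $n$ points. Consider $z^\pm=(t,\pm\delta)$ with $0<\delta\le t$, and set $f_n^*:=-t^{3/4}$. As $t\downarrow0$, we have $s_n(z^\pm)=O(t)$, and (2.6) gives $v_n(z^\pm)\ge t/2$, both uniformly in $\delta$. Hence, for small $t$,

$$s_n(z^\pm)>f_n^*,\qquad h_n(z^\pm)>256.$$

By symmetry, $v_n(z^+)=v_n(z^-)$. For small $t$, Lemma 11 gives $s_n(z^+)>s_n(z^-)$. Therefore $h_n(z^-)>h_n(z^+)$. We fix such a value $t=t_j$, and let $x_{n+1}:=z^-$.

Next set $f_{n+1}^*:=-\delta^{3/4}$, and let $\delta\downarrow0$. The point $z^-$ tends to $(t,0)$, which differs from $x_1,\dots,x_n$. So the coefficients of $s_{n+1}$ remain bounded, and (2.6) holds uniformly. Since $s_{n+1}(z^-)=0$, it follows that

$$s_{n+1}(z^+)=O(\delta),\qquad v_{n+1}(z^+)=2\delta+O(\delta^2).$$

We fix $\delta=\delta_j$ so small that $s_{n+1}(z^+)>f_{n+1}^*$ and $h_{n+1}(z^+)>256$. Then we let $x_{n+2}:=z^+$.

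*The last step of a phase.* For $n=n'+2M$, we set $f_n^*:=-2a_n$ and $x_{n+1}:=w_k$. At this stage $S_q\ge M\eta$. Thus (4.3), (4.4) and (4.6) give

$$h_n(w_k)\ge\frac{\nu/2}{(2+2a_n)^2}>\Big(\frac8{M\eta}\Big)^2\ge h_n(y^*). \tag{4.8}$$

They also give $s_n(y^*)\ge M\eta/8\ge a_n$. The function $h_n$ is continuous on $\Gamma$ and vanishes at $b$. We prescribe that all points $w_l$, $l>k$, lie in a neighbourhood of $b$ on which $h_n<h_n(w_k)$.

*Restrictions on later pairs.* For each step just defined, we have $v_n(0)=0$ and $s_n(0)=0>f_n^*$. Hence there is a disc about $0$ on which

$$s_n>f_n^*/2\qquad\text{and}\qquad h_n<h_n(x_{n+1}). \tag{4.9}$$

We prescribe that all pairs that have not yet been chosen lie in this disc. For the two steps that add a pair, the discs are prescribed after both $t_j$ and $\delta_j$ have been fixed. Only finitely many restrictions are in force at any time, so the construction can be continued indefinitely.

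*Verification.* Let $\mathcal D:=\{y^*\}\cup\{x_n:n\ge1\}$. This set is bounded, and its only accumulation points are $0$ and $b$, which belong to it. So it is compact. The function $f$ is continuous at $0$, because $\eta_j\to0$. At $b$ and at every $w_k$, it agrees with the uniform limit of the even parts. Hence it is continuous at $b$ as well.

Fix an iteration $n\ge4$. At the previous points we have $s_n\ge0>f_n^*$ and $h_n=0$. Every other point of $\mathcal D$ belongs to the pair being added, to a later pair, or to $\Gamma\cup\{y^*\}$. In each case we have shown that $s_n>f_n^*$, so $\varepsilon_n>0$. The comparisons made when adding a pair, together with (4.7)–(4.9) and the restriction on the later points $w_l$, show that $x_{n+1}$ is the unique maximizer of $h_n$ on $\mathcal D$. Thus $(x_n)$ is a run of Algorithm 1, and (i) holds.

At the last step of a phase, $s_n\ge f_n^*/2=-a_n$ throughout $\mathcal D$. Hence $\varepsilon_n\ge a_n$. Since also $s_n(y^*)\ge a_n$, we obtain (ii). Property (iii) holds by the definition of $f$. $\square$

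## 5 Other basis functions

The bounds (3.1) do not depend on the dimension. Therefore they carry over to every basis function that defines a Hilbert space distance.

**Proposition 12** *Replace $|x-z|$ in (2.1) by $\phi(|x-z|)$, where $\phi(r)=r^\beta$ with $0<\beta\le1$, or $\phi(r)=1-e^{-\gamma r}$ with $\gamma>0$. Then, for any $n\ge2$ points in $\mathbb R^d$, the inequalities (3.1) hold and the Lebesgue constant is at most $n-1$.*

**Proof:**
By Schoenberg's criterion [8], a finite set with distances $\phi(|x-y|)$ embeds isometrically in a Euclidean space if the kernel $\phi(|x-y|)^2$ is negative semidefinite on measures of total mass zero. For $r^\beta$ this property is proved in [8].

In the other case,

$$\phi(r)^2=1-\big(2e^{-\gamma r}-e^{-2\gamma r}\big).$$

The function in brackets is positive definite on $\mathbb R^d$, because its Fourier transform is a positive multiple of

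$$(\gamma^2+|\xi|^2)^{-(d+1)/2}-(4\gamma^2+|\xi|^2)^{-(d+1)/2}>0.$$

So the criterion applies again. In both cases we embed $X\cup\{x\}$ and apply the results of Subsection 3.2 to its image. $\square$

In statistical terms, the weights of ordinary kriging from $n\ge2$ exact observations, with an exponential covariance, always lie in $[-1+2/n,1]$.

**Remark 13** For the remaining choices of $\phi$ and $m$ in [3], the Lebesgue constant on a ball has no bound that depends only on the number of points.

If the polynomial degree is $m\ge1$, as it must be for cubic and thin plate splines, take a unisolvent set of $\dim\Pi_m$ points. The interpolant is then a polynomial of degree at most $m$. Two of the points may be arbitrarily close, so the gradient of a cardinal function can be arbitrarily large. By equivalence of norms on $\Pi_m$, so can its maximum norm.

If $m\le0$, prescribe the values $\pm1$ at $\pm\delta\omega$, where $|\omega|=1$. The value of the interpolant at $\omega$ is

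$$\frac{\phi(1-\delta)-\phi(1+\delta)}{\phi(0)-\phi(2\delta)}.$$

It is unbounded as $\delta\to0$ in the multiquadric and Gaussian cases. The same holds for $\phi(r)=r^\beta$ with $1<\beta<2$, so the restriction $\beta\le1$ in Proposition 12 is sharp.

## 6 Conclusions

For the linear basis function with a constant polynomial part, one feature of piecewise linear interpolation persists in every dimension. Changing a single function value moves the interpolant nowhere by more than the size of that change. In dimension two or more, however, the effects of many changes can add up to order $n$. This determines the prescribed margins that make Gutmann's method converge for all continuous functions on all compact sets.

Three questions are not settled here. Theorem 4 leaves the asymptotic constant of $\Lambda_{n,d}/n$ between $1/\sqrt2$ and $1$. Theorem 8 uses a specially constructed feasible set, and we do not know whether smaller margins suffice on a box. It also uses very small margins between the global steps, so the threshold may be lower if $\varepsilon_n\ge a_n$ is imposed on every iteration.
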